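# A Short Proof of Moreau's Theorem on Weak Solutions of Dual Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

An equilibrium problem can often be posed in three ways: as a minimum principle, as a complementary minimum principle, or as the splitting of the datum into two terms tied by a constitutive law. In a space of smooth functions with an energy norm, none of these problems need be solvable. Each minimum principle acquires a weak solution in the completed space, namely the limit of its minimizing sequences. The two limits, however, may fail to add up to the datum.

Moreau [2] studied this question for a pair of mutually polar convex functions on a real pre-Hilbert space. His main result ([2], Paragraph 5.a) is the equivalence of seven conditions, one of which is that the two weak solutions always add up to the datum. He credits another, approximate decomposability, to S. Maury. His proof uses the decomposition theorem for proximation mappings, obtained from a sum rule for subdifferentials, and separate arguments for the existence of these mappings and the convergence of minimizing sequences. It also imports two theorems from Moreau [1]: proximation mappings are non-expanding, and they determine the function up to a constant. With the tools now standard (see Bauschke, Combettes [1]) one could replace these last two by the differentiability of the Moreau envelope and the fact that the envelope determines the function. I know of no other published proof of the whole list.

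The proof below needs none of these results as input. It rests on one observation, formula (4.4): *a certain function of two variables has, on the completed space, a minimum which is the exact opposite of its infimum on the original space.* The formula comes from one application of the separation theorem, followed by completing a square. The same step yields the weak solutions and the convergence of minimizing sequences. The passage between the conditions stated in the completion and those stated in the original space then amounts to taking an infimum. We also obtain an equality, (5.1), which measures the failure of the conditions.

Several ingredients are borrowed. The identity (3.4), its use for (v) ⇔ (vi), and the short argument for (vi) ⇔ (vii) come from Moreau [2]. Part (b) of the Proposition of Paragraph 4.a is a form of the envelope identity of Moreau [1], and is reproved here. Formula (4.4) is an instance of Fenchel duality. The way it is used comes from the theory of monotone operators, where one dualizes a convex function majorizing the pairing after adding a quadratic term: see Burachik, Svaiter [1], Simons, Zălinescu [1] and Marques Alves, Svaiter [1]. The closest precedents known to me, both set in Banach spaces, are Simons [1] (Lemma 6.10 and Theorem 6.12) and Simons [2] (Theorem 5.2). Finally, (5.1) is of the kind familiar from the duality of Toland [1] and Singer [1]. What is offered here is the shorter route to Moreau's theorem.

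Section 2 recalls, with proofs, two textbook consequences of the separation theorem. Section 3 fixes the notation, Section 4 proves the formula, and Section 5 deduces the theorem.

## §2. Two Consequences of the Separation Theorem.

Apart from the Riesz representation of continuous linear forms on a Hilbert space, we quote only the following (Rudin [1], Theorem 3.4(a)). If $A$ and $B$ are disjoint nonempty convex subsets of a real topological vector space and $A$ is open, there exist a continuous linear form $\Lambda$ and a number $\gamma$ such that $\Lambda<\gamma$ on $A$ and $\Lambda\ge\gamma$ on $B$.

In this section $X$ is a real locally convex space, and $\varphi:X\to\,]-\infty,+\infty]$ is convex and not everywhere $+\infty$.

### 2. a. The sandwich theorem.

*If $\psi\le\varphi$ is finite, concave and continuous on $X$, there is a continuous affine function $\ell$ with $\psi\le\ell\le\varphi$.*

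Indeed, separate $A=\{(x,s):s<\psi(x)\}$ from $B=\{(x,s):s\ge\varphi(x)\}$ in $X\times\mathbb R$. The separating hyperplane is not vertical, because $A$ projects onto $X$. It is therefore the graph of the required $\ell$.

### 2. b. The Fenchel–Moreau theorem.

*If $\varphi$ has a continuous affine minorant, its lower semi-continuous (l.s.c.) hull $\underline\varphi$ is the supremum of all such minorants.*

This supremum is clearly at most $\underline\varphi$. For the converse, subtract a minorant, so that $\varphi\ge0$. The zero function takes care of the points where $\underline\varphi=0$. If $0<r<\underline\varphi(u)$, there is a continuous seminorm $p$ such that $\varphi(x)>r$ whenever $p(x-u)<r$. Then $r-p(\cdot-u)\le\varphi$, and Paragraph 2.a gives a continuous affine $\ell\le\varphi$ with $\ell(u)\ge r$.

## §3. Dual Problems and their Extensions.

### 3. a. Definitions.

Let $H$ be a real pre-Hilbert space with scalar product $(\cdot|\cdot)$, let $K$ be its completion, and put $Q(u)=\frac12\|u\|^2$. Throughout, $f$ and $g$ are functions from $H$ to $]-\infty,+\infty]$, not everywhere $+\infty$, which are *mutually polar* on $H$:

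$$f(x)=\sup_{y\in H}\{(x|y)-g(y)\},\qquad g(y)=\sup_{x\in H}\{(x|y)-f(x)\}.$$

For a datum $z\in H$, the two dual problems are to minimize $f+Q(z-\cdot)$ and $g+Q(z-\cdot)$ over $H$. Their infima are denoted by $(f\nabla Q)(z)$ and $(g\nabla Q)(z)$.

### 3. b. Two extensions to the completion.

The formulas above make sense on all of $K$. They define norm-l.s.c. extensions of $f$ and $g$:

$$\tilde f(u)=\sup_{y\in H}\{(u|y)-g(y)\},\qquad \tilde g(v)=\sup_{x\in H}\{(x|v)-f(x)\}.\tag{3.1}$$

Let $f'$ and $g'$ be the extensions of $f$ and $g$ by $+\infty$ outside $H$, and let $\hat f$ and $\hat g$ be their l.s.c. hulls for the norm topology of $K$. Thus

$$\tilde f\le\hat f\le f',\qquad \tilde g\le\hat g\le g'.$$

The functions $\hat f$ and $f'$ have the same continuous affine minorants, namely the functions $(\cdot|v)-\rho$ with $v\in K$ and $\rho\ge\tilde g(v)$. Hence, by Paragraph 2.b and by symmetry,

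$$(\hat f,\tilde g)\ \text{ and }\ (\tilde f,\hat g)\ \text{ are pairs of mutually polar functions on }K.\tag{3.2}$$

### 3. c. The gap.

For $u,v\in K$ and $z\in H$ put

$$D(u,v)=\tilde f(u)+\tilde g(v)-(u|v),\qquad \Phi_z(u,v)=D(u,v)+Q(u+v-z).$$

Polarity gives $D\ge0$ on $H\times H$. Expanding the squares, one checks that

$$Q(u+v-z)-(u|v)=Q(z-u)+Q(z-v)-Q(z).\tag{3.3}$$

So the variables in $\Phi_z$ separate:

$$\Phi_z(u,v)=\big[\tilde f(u)+Q(z-u)\big]+\big[\tilde g(v)+Q(z-v)\big]-Q(z).\tag{3.4}$$

Since $\Phi_z\ge0$ on $H\times H$, and each bracket is finite at some point of $H$, both $f\nabla Q$ and $g\nabla Q$ are finite. Moreover the *gap* $\delta$ satisfies

$$\delta(z):=(f\nabla Q)(z)+(g\nabla Q)(z)-Q(z)=\inf_{H\times H}\Phi_z\ \ge\ 0.\tag{3.5}$$

## §4. The Gap Seen from the Completion.

### 4. a. Weak solutions.

**Proposition.** *Let $z\in H$ and $m=(f\nabla Q)(z)$. There exists $\hat x\in K$ with the following properties.*

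*(a) It is the unique minimizer of $\hat f+Q(z-\cdot)$ on $K$, and the norm limit of every minimizing sequence of $f+Q(z-\cdot)$ in $H$.*

*(b) The function $\tilde g+Q(z-\cdot)$ has on $K$ the minimum $Q(z)-m$, attained at $z-\hat x$.*

**Proof:** By Paragraph 2.a there is a continuous affine function $\ell$ on $K$ with $m-Q(z-\cdot)\le\ell\le f'$. Complete the square:

$$\ell+Q(z-\cdot)=c+Q(\cdot-\hat x)\quad\text{for some }\hat x\in K,\ c\in\mathbb R.$$

Evaluation at $\hat x$ gives $c\ge m$. Hence

$$f(x)+Q(z-x)\ \ge\ m+Q(x-\hat x)\qquad\text{for all }x\in H.\tag{4.1}$$

This forces every minimizing sequence to converge to $\hat x$. Lower semi-continuity along such a sequence gives $\hat f(\hat x)+Q(z-\hat x)\le m$. Since $Q$ is continuous, (4.1) remains true on $K$ with $\hat f$ in place of $f$. This proves (a).

By (3.1) and (3.3), for every $v\in K$,

$$\tilde g(v)+Q(z-v)=Q(z)-\inf_{x\in H}\{f(x)+Q(z-x)-Q(x+v-z)\}.\tag{4.2}$$

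The infimum is at most $m$ because $Q\ge0$. For $v=z-\hat x$ it is at least $m$, by (4.1). This proves (b). □

Exchanging $f$ and $g$ produces a second point $\hat y$. In Moreau's notation, these *weak solutions* are

$$\hat x=\operatorname{prox}(\hat f;z),\qquad \hat y=\operatorname{prox}(\hat g;z).\tag{4.3}$$

### 4. b. The formula.

**Corollary.** *For every $z\in H$,*

$$\min_{K\times K}\Phi_z=-\delta(z)=-\inf_{H\times H}\Phi_z,\tag{4.4}$$

*and the minimum is attained at $(z-\hat y,\ z-\hat x)$.*

**Proof:** By (b) and its symmetric counterpart, the two brackets in (3.4) have the minima $Q(z)-(g\nabla Q)(z)$ and $Q(z)-(f\nabla Q)(z)$, attained at $z-\hat y$ and $z-\hat x$. Add them, subtract $Q(z)$, and compare with (3.5). □

## §5. Consistency of the Weak Solutions.

### 5. a. Moreau's conditions.

**Proposition** (Moreau [2]). *Let $f$ and $g$ be as in Paragraph 3.a. The following are equivalent.*

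*(i) $\hat f=\tilde f$.*

*(ii) $\hat g=\tilde g$.*

*(iii) Every pair $(F,G)$ of mutually polar functions on $K$ with $F\le f$ and $G\le g$ on $H$ equals $(\hat f,\hat g)$.*

*(iv) For every $z\in H$, the weak solutions (4.3) satisfy $\hat x+\hat y=z$.*

*(v) For every $z\in H$ and $\varepsilon>0$ there are $x,y\in H$ with $\|x+y-z\|<\varepsilon$ and $f(x)+g(y)-(x|y)<\varepsilon$.*

*(vi) $f\nabla Q+g\nabla Q=Q$ on $H$, that is, $\delta=0$.*

*(vii) $f\nabla Q$ (resp. $g\nabla Q$) is l.s.c. on $H$ for the weak topology $\sigma(H,H)$.*

**Proof:**

**(i) ⇔ (vi) ⇔ (ii).** Take the infimum over $z\in H$ in (4.4). Since $H$ is dense in $K$, the term $Q(u+v-z)$ disappears and we get $\inf_{K\times K}D=-\sup_H\delta$. By (3.2), $\inf_{v\in K}D(u,v)=\tilde f(u)-\hat f(u)$ whenever $\tilde f(u)$ is finite. Therefore

$$\sup_{z\in H}\delta(z)=-\inf_{K\times K}D=\sup\{\hat f(u)-\tilde f(u):\ \tilde f(u)<+\infty\}.\tag{5.1}$$

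As $\delta\ge0$ and $\hat f\ge\tilde f$, this shows (i) ⇔ (vi). Symmetry gives (ii) ⇔ (vi).

**(i) and (ii) ⇔ (iii).** Let $(F,G)$ be a pair as in (iii). Then $F\le\hat f$ because $F$ is l.s.c., and $F\ge\tilde f$ because $F$ is the polar of $G\le g'$. Likewise $\tilde g\le G\le\hat g$. So (i) and (ii) imply (iii). Conversely, (iii) forces the two pairs in (3.2) to coincide.

**(vi) ⇒ (iv).** By (5.1), $D\ge0$ on $K\times K$. By the Corollary,

$$0=D(z-\hat y,z-\hat x)+Q(z-\hat x-\hat y).$$

Hence $\hat x+\hat y=z$.

**(iv) ⇒ (vi).** By (iv), the minimizer $(u,v)=(z-\hat y,z-\hat x)$ of $\Phi_z$ satisfies $u+v=z$, so that $D(u,v)=-\delta(z)$. For any $w\in H$, (4.4) gives

$$-\delta(w)\le\Phi_w(u,v)=-\delta(z)+Q(z-w).$$

Thus $|\delta(z)-\delta(w)|\le Q(z-w)$ for all $z,w\in H$. Cutting the segment $[z,w]$ into $n$ equal parts improves the bound to $Q(z-w)/n$, so $\delta$ is constant. Now fix $x\in H$ with $f(x)$ finite. By (3.5), $0\le\delta(x+y)\le D(x,y)$ for all $y\in H$, and $\inf_{y\in H}D(x,y)=0$ by polarity. So the constant is zero.

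**(v) ⇔ (vi).** By (3.5), $\delta(z)$ is the infimum over $H\times H$ of the sum of the nonnegative terms $D(x,y)$ and $Q(x+y-z)$. Condition (v) says that this infimum is always zero.

**(vi) ⇔ (vii).** The function $f\nabla Q$ is convex, being a partial infimum of a jointly convex function. Its polar at $y\in H$ is

$$\sup_{x,z\in H}\{(x|y)-f(x)+(z-x|y)-Q(z-x)\}=g(y)+Q(y),$$

which is finite for some $y$. The $\sigma(H,H)$-continuous linear forms are the $(\cdot|y)$ with $y\in H$. So, by Paragraph 2.b, the $\sigma(H,H)$-l.s.c. hull of $f\nabla Q$ takes at $z$ the value

$$\sup_{y\in H}\{(z|y)-Q(y)-g(y)\}=Q(z)-(g\nabla Q)(z)=(f\nabla Q)(z)-\delta(z).$$

Hence $f\nabla Q$ is l.s.c. for this topology exactly when $\delta=0$. The same holds for $g\nabla Q$. □

**Remark.** Equality (5.1) holds whether or not the seven conditions do. It says that the supremum of the gap, which is computed inside $H$, equals the supremum of the discrepancy between the two extensions of $f$ (or of $g$) to $K$.

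### 5. b. An example.

A variant of a familiar example shows that both cases occur. Fix $c\ge0$, and let $H$ be the space of continuous functions on $[-1,1]$ with

$$(x|y)=\int_{-1}^1x(t)y(t)\,dt+c\,x(0)y(0).$$

Let $A$ and $B$ be the subspaces of functions vanishing on $[-1,0]$ and on $[0,1]$ respectively. Each is the orthogonal of the other in $H$, so their indicator functions $f$ and $g$ are mutually polar. Approximating $z$ in mean square on the free half of the interval gives

$$2(f\nabla Q)(z)=\int_{-1}^0z^2\,dt+c\,z(0)^2,\qquad 2(g\nabla Q)(z)=\int_0^1z^2\,dt+c\,z(0)^2.$$

Thus $\delta(z)=\frac c2\,z(0)^2$. For $c=0$ all seven conditions hold, although no $z$ with $z(0)\ne0$ lies in $A+B$. For $c>0$ they all fail.

## References

**H. H. Bauschke, P. L. Combettes**
[1] *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

**R. S. Burachik, B. F. Svaiter**
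[1] Maximal monotonicity, conjugation and the duality product, Proc. Amer. Math. Soc. 131 (2003), 2379–2383.

**M. Marques Alves, B. F. Svaiter**
[1] Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Anal. 15 (2008), 693–706.

**J. J. Moreau**
[1] Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273–299.
[2] Weak and strong solutions of dual problems, in *Contributions to Nonlinear Functional Analysis* (E. H. Zarantonello, ed.), Academic Press, 1971.

**W. Rudin**
[1] *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

**S. Simons**
[1] Banach SSD spaces and classes of monotone sets, arXiv:0908.0383.
[2] "Densities" and maximal monotonicity I, arXiv:1407.1100.

**S. Simons, C. Zălinescu**
[1] A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004), 2969–2972.

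**I. Singer**
[1] A Fenchel–Rockafellar type duality theorem for maximization, Bull. Austral. Math. Soc. 20 (1979), 193–198.

**J. F. Toland**
[1] A duality principle for non-convex optimisation and the calculus of variations, Arch. Rational Mech. Anal. 71 (1979), 41–61.
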